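# Temporally Repeated Earliest Arrival Flows Beyond Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On two-terminal series-parallel graphs, a greedy algorithm finds an integral earliest arrival flow that is temporally repeated. We study what remains of this on other graphs, in discrete time with one source and one sink. A fractional flow of this kind can be found in strongly polynomial time whenever it exists. However, the problem is as general as linear programming already on ladders with parallel arcs, which are outerplanar. Deciding whether an integral flow of this kind exists is NP-complete on such ladders with unit capacities. With capacities encoded in binary, it is NP-complete on series-parallel graphs with twelve additional arcs.

**Keywords:** dynamic network flows, earliest arrival flows, temporally repeated flows, series-parallel graphs, universality, NP-completeness

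## 1 Introduction

The simplest kind of evacuation plan fixes some routes and feeds each of them at a constant rate. Ford and Fulkerson [7] show that such a *temporally repeated flow* can deliver the maximum amount within any one given time horizon. An *earliest arrival flow* has to deliver the maximum amount by every time step at once. Gale [8] proves that earliest arrival flows exist, and Minieka [13] and Wilkinson [17] compute them by successive shortest paths. This may take exponentially many steps (Zadeh [18]), and Disser and Skutella [5] show that the average arrival time of such a flow is NP-hard to compute.

Ruzika, Sperber and Steiner [14] prove that the two notions can be combined on series-parallel graphs. There, the greedy algorithm of Bein et al. [3] yields an integral temporally repeated earliest arrival flow, or *TREA flow* for short. Other networks need not have a TREA flow (see [15]), and among acyclic graphs only the series-parallel ones admit the greedy algorithm for all costs and capacities [3]. Still, a particular network outside this class may well have a TREA flow. To our knowledge, the complexity of finding it has not been determined.

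Some related problems are known to be hard. Hartline and Sharp [10] prove NP-hardness for nested sequences of flows under growing capacities. Anapolska et al. [2] do so for integral maximum temporally repeated flows of minimum peak cost. Two-commodity flows capture linear programming (Itai [11]) and are NP-complete in integers (Even et al. [6]). De Loera and Onn [4] represent every rational polytope by a three-way transportation problem. Our notion of representation, and the binary expansion of coefficients, follow [4] and [11].

**Our Contribution** We give a strongly polynomial algorithm that finds a fractional TREA flow in every network that has one (Theorem 1). The polynomial bound of [14] thus extends to the largest possible class of instances, but our algorithm solves a linear program. Our main result shows that this is unavoidable. Every polytope $\{z : Mz=b,\ 0\le z\le U_0\}$ with integer data is represented by the TREA flows of a ladder with parallel arcs, and integer points correspond to integral flows (Theorems 2 and 3). Ladders are series-parallel as undirected graphs, but their source and sink are not terminals of a series-parallel composition.

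As a consequence, integrality and the greedy method do not extend (Theorem 4). On ladders with unit capacities, it is NP-complete to decide whether some way of breaking ties makes the greedy algorithm succeed. With binary capacities, adding twelve arcs to a series-parallel graph makes the existence of an integral TREA flow NP-complete.

**Road Map** Section 2 fixes the notation. Section 3 treats general graphs, and Section 4 contains the constructions on ladders. Section 5 discusses the scope of the results.

## 2 Preliminaries and Notation

A *network* is a directed graph $G=(N,A)$ with $m$ arcs, a source $s$, a sink $t$, capacities $u_a\in\mathbb N_0$ and transit times $\tau_a\in\mathbb N_0$. Parallel arcs are allowed. No arc enters $s$ or leaves $t$. Time proceeds in steps $0,\dots,T$. The *length* $\tau(P)$ of a path is the sum of its transit times. The *series-parallel* graphs are those built from single arcs by series and parallel composition, with $s$ and $t$ as the terminals.

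For static $s$-$t$-flows we use the transit times as costs. Let $g(R)$ be the minimum cost of a static flow of value $R$. This function is convex and piecewise linear with integer slopes. Let $\theta_1<\dots<\theta_q$ be its slopes that are at most $T$. Let $[R_{i-1},R_i]$ be the maximal interval with slope $\theta_i$, where $R_0=0$. By [7], the maximum amount that a dynamic flow can deliver by time $\theta\le T$ is

$$\max_R\,\bigl((\theta+1)R-g(R)\bigr)=\sum_{i=1}^q (R_i-R_{i-1})\,(\theta+1-\theta_i)^+ . \tag{1}$$

A *temporally repeated flow* is given by numbers $y_P\ge 0$ for the $s$-$t$-paths of length at most $T$, with $\sum_{P\ni a}y_P\le u_a$ for every arc $a$. It sends $y_P$ units into $P$ at each of the times $0,\dots,T-\tau(P)$. By time $\theta$ it therefore delivers

$$\sum_P y_P\,(\theta+1-\tau(P))^+ . \tag{2}$$

It is a *TREA flow* if (1) and (2) agree for all $\theta=0,\dots,T$. It is *integral* if all $y_P$ are integers.

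The *greedy algorithm* of [14] repeatedly chooses a shortest $s$-$t$-path among the arcs with spare capacity and assigns to it as much flow as possible. It stops when no such path of length at most $T$ remains. Its output is an integral temporally repeated flow.

A *ladder with $n$ rungs* has nodes $s=a_1,a_2,\dots,a_n$, nodes $b_1,\dots,b_n$, and the sink $t$. Rung $j$ leads from $a_j$ to $b_j$. At *position* $p<n$ there are *upper* arcs from $a_p$ to $a_{p+1}$ and *lower* arcs from $b_p$ to $b_{p+1}$. At position $n$ there are only lower arcs, from $b_n$ to $t$. Any connection may consist of several parallel arcs.

```
s = a1 ==> a2 ==> a3 ==> ... ==> an
    |      |      |              |
    v      v      v              v
    b1 ==> b2 ==> b3 ==> ... ==> bn ==> t
```

*Figure 1: A ladder. Double arrows stand for bundles of parallel arcs.*

A ladder is acyclic, and its underlying undirected graph is outerplanar. Deleting rungs $2,\dots,n-1$ leaves a series-parallel graph. Every $s$-$t$-path uses exactly one rung and exactly one arc at each position.

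## 3 TREA flows on general graphs

We first restate the problem in terms of static flows. A *chain* is a sequence $x^1\le\dots\le x^q$ in which $x^i$ is a minimum cost flow of value $R_i$. We put $x^0=0$.

**Lemma 1.** *(a) A temporally repeated flow is a TREA flow if and only if, for each $i$, its paths of length $\theta_i$ carry $R_i-R_{i-1}$ units in total, and all other paths carry nothing. In this case the flows $x^i$ formed by the paths of length at most $\theta_i$ are a chain.*

*(b) For every chain, the paths in flow decompositions of the differences $x^i-x^{i-1}$ form a TREA flow. It can be chosen integral if the chain is integral.*

*Proof.* The second difference $f(\theta)-2f(\theta-1)+f(\theta-2)$ of $f(\theta)=(\theta+1-d)^+$ is one at $\theta=d$ and zero at all other integers. Taking second differences in (1) and (2) gives the equivalence in (a). The flow $x^i$ then has value $R_i$ and cost $\sum_{h\le i}\theta_h(R_h-R_{h-1})=g(R_i)$.

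For (b), decompose $x^i-x^{i-1}$ into $s$-$t$-paths and cycles. A positive amount can be added to $x^{i-1}$ along each of these paths, so each has length at least $\theta_i$. The cycles have nonnegative cost, and the total cost is $\theta_i(R_i-R_{i-1})$. Hence all the paths have length exactly $\theta_i$. The paths for all $i$ together use at most $x^q\le u$, so (a) applies. ∎

In general $q$ can be exponential in $m$. This does not happen in the networks of interest.

**Lemma 2.** *Let $y$ be a TREA flow with chain $x^1,\dots,x^q$. Every path of length $\theta_i$ with $y_P>0$ contains an arc that is saturated by $x^i$ but not by $x^{i-1}$. In particular, $q\le m$.*

*Proof.* If $x^i$ saturated no arc of $P$, we could augment $x^i$ along $P$. The slope of $g$ to the right of $R_i$ would then be at most $\theta_i$, contrary to the choice of $R_i$. No arc of $P$ is saturated by $x^{i-1}$, since $y_P>0$. The flows increase along the chain, so the arcs obtained for different $i$ are distinct. ∎

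The primal-dual method for minimum cost flows (see [1]) finds each pair $(\theta_i,R_i)$ with one shortest path and one maximum flow computation. It also provides node potentials that are optimal for the value $R_i$. This leads to Algorithm 1.

**Algorithm 1** TREA Flows on General Graphs

**Input:** A network and a time horizon $T$.
**Output:** A TREA flow, or the statement that none exists.

1. Run the primal-dual method until the next slope exceeds $T$ or the flow is maximum. If an $(m+1)$-st slope that is at most $T$ appears, report that no TREA flow exists.
2. Search for feasible static flows $x^1\le\dots\le x^q$ of values $R_1,\dots,R_q$ with the following property. Under the $i$-th potentials, $x^i$ saturates the arcs of negative reduced cost and avoids those of positive reduced cost. If there are no such flows, report that no TREA flow exists.
3. Decompose the differences $x^i-x^{i-1}$ and return the paths.

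**Theorem 1.** *In any network, Algorithm 1 finds a (possibly fractional) TREA flow, or correctly reports that none exists, in strongly polynomial time. If a TREA flow exists, there is one with at most $2m$ paths.*

*Proof.* By complementary slackness, Line 2 describes exactly the chains. Correctness follows from Lemmas 1 and 2. Line 2 is a linear program with $O(m^2)$ variables and all coefficients in $\{0,\pm1\}$. Tardos [16] solves such programs in strongly polynomial time.

By Lemma 1(a), the TREA flows are the nonnegative solutions of $m$ inequalities and $q$ equations. A basic solution uses at most $m+q\le 2m$ paths. ∎

In two situations the greedy algorithm can reproduce a given TREA flow.

**Lemma 3.** *Let $y$ be a TREA flow. Suppose that no two $s$-$t$-paths have the same length, or that all capacities are one and $y$ is integral. Then some run of the greedy algorithm returns $y$.*

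*Proof.* Order the paths of $y$ by length. By Lemma 1(a), every initial segment is a flow of some value $R$ and cost $g(R)$. Hence no path with spare capacity is shorter than the slope of $g$ to the right of $R$. This slope is the length of the next path of $y$. After the last path it exceeds $T$, or the flow is maximum. Moreover, the next path receives all of its spare capacity. This follows from Lemma 2 in the first case and is clear in the second. ∎

On unrestricted graphs, hardness is a short step from [6] and [11]. Take a two-commodity instance with terminal pairs $(s_k,t_k)$ and demands $d_k>0$, and give its arcs transit time zero. For $k=1,2$, add arcs $(s,s_k)$ and $(t_k,t)$ with capacity $d_k$ and transit time $k-1$. We may assume that there are an $s_1$-$t_1$-flow of value $d_1$ and an $s$-$t$-flow of value $d_1+d_2$, as otherwise the instance is infeasible. Then $g$ has slope $0$ up to $d_1$ and slope $2$ afterwards. For $T\ge2$, Lemma 1(a) shows that the TREA flows are exactly the two-commodity flows.

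This reduction copies an arbitrary graph into the network. It therefore says nothing about graphs that are close to series-parallel, to which we now turn.

## 4 TREA flows on ladders

A *0/1 system* consists of an integer $U\ge1$, real variables $z_1,\dots,z_d\in[0,U]$, and a list of equations

$$\sum_{v\in E}z_v=\beta, \qquad \emptyset\ne E\subseteq\{1,\dots,d\},\quad \beta\in\{0,\dots,|E|U\}.$$

Every variable occurs in some equation. The *size* $\ell$ is the sum of $|E|$ over all equations. A variable is *live* from the first to the last equation in which it occurs. The *width* is the largest number of variables that are live at one equation.

We encode such a system in a ladder in three steps. Ladders can prescribe corner sums of a matrix, corner sums can simulate a simple kind of program, and these programs can check 0/1 systems.

A *corner system* consists of integers $c(i,p)$ for $0\le i\le q$ and $0\le p\le n$, together with a set $S\subseteq\{1,\dots,q\}\times\{1,\dots,n\}$ of *binding* entries. Write $R_i=c(i,n)$ and $\bar c(i,p)=R_i-c(i,p)$. We require two conditions.

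- **(C1)** Row $0$ and column $0$ of $c$ vanish, $R_0<R_1<\dots<R_q$, and $(i,n)$ is binding for every $i\ge1$.
- **(C2)** $c(i,p)$ is nondecreasing in $p$. Both $c(i,p)$ and $\bar c(i,p)$ are nondecreasing in $i$.

A *solution* is a nonnegative $q\times n$ matrix $Y$ such that

$$Y[i,p]:=\sum_{h\le i}\sum_{j\le p}Y_{hj}=c(i,p)\qquad\text{for all }(i,p)\in S.$$

The ladder of a corner system has $n$ rungs. Each rung is a single arc with transit time $0$ and capacity $R_q$. For a position $p$, let $i_1<\dots<i_k$ be the rows $i$ with $(i,p)\in S$, and put $i_0=0$. For each $\kappa=0,\dots,k-1$, position $p$ receives two arcs with transit time $\kappa$:

- a lower arc of capacity $c(i_{\kappa+1},p)-c(i_\kappa,p)$;
- an upper arc of capacity $\bar c(i_{\kappa+1},p)-\bar c(i_\kappa,p)$.

These capacities are nonnegative by (C2). For $p=n$ the upper arcs have capacity zero and are omitted. For $p<n$ we add one more lower arc and one more upper arc, both with transit time $k$ and capacity $R_q$. The ladder has at most $2|S|+3n$ arcs.

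Let $\kappa_p(i)$ be the number of rows $h<i$ with $(h,p)\in S$, and put $\theta_i=\sum_p\kappa_p(i)$. The $\theta_i$ increase strictly, because $\kappa_n(i)=i-1$. Let $P_{ij}$ be the $s$-$t$-path that uses rung $j$ and, at every position $p$, the arc with transit time $\kappa_p(i)$. Its length is $\theta_i$.

**Lemma 4.** *For $T\ge\theta_q$, the TREA flows of this ladder are exactly the flows that send $Y_{ij}$ along $P_{ij}$, for a solution $Y$ of the corner system, and nothing along other paths.*

*Proof.* A static flow of value $R$ sends exactly $R$ units through each position. Its cost is therefore at least $g_0(R)$, the cost of filling each position separately with $R$ units in order of transit time.

For $\kappa\le k$, the arcs at position $p$ with transit time less than $\kappa$ have total capacity $R_{i_\kappa}$. Hence $g_0$ has slope $\theta_i$ on $[R_{i-1},R_i]$. Position $n$ limits the flow value to $R_q$. A flow of value $R_i$ has cost $g_0(R_i)$ if and only if it has the following property.

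> $(*)$ At every position $p$, the arcs with transit time less than $\kappa_p(i)$ are saturated, and those with transit time greater than $\kappa_p(i)$ are empty.

If $(i,p)$ is binding, then $(*)$ forces the arcs with transit time $\kappa_p(i)$ to be saturated as well.

> *Claim:* $g=g_0$.
>
> *Proof of claim:* Fix $i$. Send $c(i,p)$ units through the lower arcs and $\bar c(i,p)$ units through the upper arcs at each position $p$, filling both bundles in order of transit time. Send $c(i,j)-c(i,j-1)$ units through rung $j$. By (C2), this is a feasible flow of value $R_i$ that satisfies $(*)$. So $g(R_i)=g_0(R_i)$ for all $i$. Since $g$ is convex, $g\ge g_0$, and $g_0$ is linear between these points, the two functions agree.

Thus $q$, $\theta_i$ and $R_i$ have the meaning given to them in Section 2.

Let $y$ be a TREA flow with chain $x^1,\dots,x^q$. Each $x^i$ satisfies $(*)$. At position $p$, the flow $x^{i-1}$ saturates all arcs with transit time less than $\kappa_p(i)$, and $x^i$ avoids all arcs with greater transit time. So every path of length $\theta_i$ used by $y$ is one of the $P_{ij}$. Call its flow $Y_{ij}$. Then $x^i$ sends $Y[i,p]$ units through the lower arcs at position $p$. If $(i,p)$ is binding, this is the total capacity of the lower arcs with transit time at most $\kappa_p(i)$, which is $c(i,p)$. Hence $Y$ is a solution.

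Conversely, let $Y$ be a solution. The lower arc with transit time $\kappa<k$ at position $p$ carries $Y[i_{\kappa+1},p]-Y[i_\kappa,p]$ units, which is its capacity. The matching upper arc carries the rest of $R_{i_{\kappa+1}}-R_{i_\kappa}$, which is also its capacity. All other arcs carry at most $R_q$. The paths of length $\theta_i$ carry $R_i-R_{i-1}$ units, so Lemma 1(a) applies. ∎

For the second step, a *program* acts on cells numbered $2,\dots,n-1$, which are initially empty. It starts with an add instruction and consists of instructions of two kinds.

- $\mathrm{add}(\rho)$, with an integer $\rho>0$: distribute $\rho$ further units among the cells, in arbitrary nonnegative real amounts.
- $\mathrm{test}(J,\gamma)$, with an interval $J$ of cells: require these cells to contain exactly $\gamma$ units in total. The integer $\gamma$ lies between $0$ and the amount added so far.

A *run* is a choice of distributions that passes all tests.

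A corner sum can only measure an initial segment of the columns. To measure an interval, we use column $1$ to pad the part before the interval to a known amount.

**Lemma 5.** *For every program there is a corner system with $n$ columns, at most two rows per instruction and at most three binding entries per row, whose solutions correspond bijectively to the runs. The distribution chosen by each add instruction appears as a row of the solution. A solution is integral if and only if its run is.*

*Proof.* Let $K$ be the total amount added by the program. An add instruction produces one *plain* row. An instruction $\mathrm{test}(\{j,\dots,j'\},\gamma)$ produces a *probe* row followed by a plain row. For a given row, let $I$ be the amount added up to and including its instruction. Let $L$ be $2K$ times the number of probe rows strictly above it. The entries are defined as follows.

| Row $i$ | $c(i,p)$ for $1\le p<n$ | $R_i$ | Binding positions |
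|---|---|---|---|
| plain | $L$ if $p<n-1$, and $L+I$ if $p=n-1$ | $2L+I$ | $1,\ n-1,\ n$ |
| probe | $L+K$ if $p<j'$, and $L+K+\gamma$ if $p\ge j'$ | $2L+I+2K$ | $j-1,\ j',\ n$ |

Condition (C1) and monotonicity in $p$ are immediate. To check monotonicity in $i$, fix $1\le p<n$. In a plain row, the pair $(c,\bar c)$ is $(L,L+I)$ or $(L+I,L)$, depending only on $p$. Neither component decreases when $I$ grows, and both lie in $[L,L+K]$. In a probe row both components lie in $[L+K,L+2K]$, because $0\le\gamma\le I\le K$. In the next row $L$ has grown by $2K$. This proves (C2).

Now consider a solution $Y$. The binding entries of a plain row say that, up to this row, columns $1$ and $n$ contain $L$ units each and the other columns contain $I$ units together. We compare consecutive plain rows, counting row $0$ as plain, and use $Y\ge0$.

The row of $\mathrm{add}(\rho)$ distributes $\rho$ units among columns $2,\dots,n-1$ and is zero elsewhere. The two rows of a test vanish in these columns. In columns $1$ and $n$ they have the entries $(\eta,2K-\eta)$ and $(2K-\eta,\eta)$, for some $\eta\in[0,2K]$.

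Let $B\le K$ be the current content of cells $2,\dots,j-1$. The binding entry at position $j-1$ of the probe row says that $L+\eta+B=L+K$. This determines $\eta=K-B$ and imposes no further condition. The binding entry at position $j'$ then says exactly that cells $j,\dots,j'$ contain $\gamma$ units. So solutions and runs determine each other, and $\eta$ is an integer if the run is integral. ∎

For the third step, we group the cells into *registers* of three consecutive cells. Each register has two counters $\lambda$ and $\mu$, initially zero, which depend only on the instructions written so far. Between operations we maintain the following contents:

$$(\lambda,\ \lambda,\ \mu)\ \text{ if the register is free},\qquad(\lambda+z,\ \lambda+U-z,\ \mu)\ \text{ if it holds the value } z.$$

Procedure 2 lists the three operations. An instruction $\mathrm{add}(0)$ is omitted.

**Procedure 2** Operations on Registers

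*Load a variable into a free register:*

1. $\mathrm{add}(U)$
2. $\mathrm{test}(\text{first two cells},\ 2\lambda+U)$

*Check the equation $\sum_{v\in E}z_v=\beta$, where $\lambda_v,\mu_v$ belong to the register of $z_v$:*

1. $\mathrm{add}(\beta)$
2. For each $v\in E$: $\mathrm{test}(\text{last two cells of its register},\ \lambda_v+\mu_v+U)$
3. $\mathrm{add}(|E|U-\beta)$
4. For each $v\in E$: $\mathrm{test}(\text{third cell of its register},\ \mu_v+U)$, and increase $\mu_v$ by $U$

*Release a register:*

1. $\mathrm{add}(U)$
2. $\mathrm{test}(\text{first cell},\ \lambda+U)$ and $\mathrm{test}(\text{second cell},\ \lambda+U)$
3. Increase $\lambda$ by $U$

**Lemma 6.** *For a 0/1 system of size $\ell$ and width $w$ there is a program with $3w$ cells and $O(\ell)$ instructions whose runs correspond bijectively to the solutions. Each $z_v$ is the amount that a specified add instruction puts into a specified cell. A run is integral if and only if its solution is.*

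*Proof.* Check the equations in order. Load each variable just before its first equation and release it just after its last. Then $w$ registers suffice. The counters show that no tested amount exceeds the amount added so far.

In a load, the test forces all $U$ units into the first two cells. The amount put into the first cell is an arbitrary number in $[0,U]$, and we call it $z_v$.

In a check, Line 4 shows that the third cells of the registers involved gain $|E|U$ units together. This is everything added in Lines 1 and 3, so no other cell changes. Line 2 then says that Line 1 puts exactly $z_v$ units into the third cell of the register of $z_v$. As Line 1 distributes $\beta$ units, this is possible if and only if the equation holds. Line 3 must then put $U-z_v$ units into that cell.

In a release, the tests force the amounts $U-z_v$ and $z_v$ into the first two cells, which uses up all $U$ units.

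Each operation thus maintains the stated contents, and the loads are the only choices. Every amount distributed is $0$, $z_v$ or $U-z_v$. ∎

Combining the three steps gives our main result.

**Theorem 2.** *Given a 0/1 system of size $\ell$ and width $w$, one can construct in polynomial time a ladder, a time horizon and paths $Q_1,\dots,Q_d$ with the following properties.*

*(a) The map $y\mapsto(y_{Q_1},\dots,y_{Q_d})$ is a bijection from the TREA flows onto the solutions of the system. A TREA flow is integral if and only if its image is.*

*(b) The ladder has $3w+2$ rungs, each a single arc, and $O(\ell)$ arcs in total. Its transit times and the time horizon are $O(\ell)$, and its capacities are $O(U\ell^2)$.*

*Proof.* Apply Lemmas 6, 5 and 4 in this order, with $T=\theta_q$. The path $Q_v$ is $P_{ij}$, where $i$ is the row of the add instruction that loads $z_v$ and $j$ is the first cell of its register. This gives (a).

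For (b), we have $n=3w+2$ and $q=O(\ell)$, and $\theta_q\le|S|\le3q$. Moreover $K=O(U\ell)$, and all capacities are at most $R_q=O(K\ell)$. ∎

To apply Theorem 2 we need some arithmetic in 0/1 systems. With a new auxiliary variable $e$, the equations

$$z+e=U,\quad e+z^*=U \tag{3}$$

make $z^*$ a copy of $z$. For distinct variables $z$ and $z'$, the equations

$$z+z'+e=U,\quad e+z^*=U \tag{4}$$

make $z^*$ their sum. A variable is doubled by copying it and adding the copy.

A sum $\sum_j\alpha_jz_j$ with nonnegative integer coefficients is computed as follows. Start with a running total equal to zero. Treat the terms one after the other, doubling $z_j$ repeatedly and adding $2^hz_j$ to the total whenever bit $h$ of $\alpha_j$ is set. This takes polynomially many equations. If $U$ bounds all intermediate values, the equations do not restrict the $z_j$. Every new variable is an affine function of the $z_j$ with integer coefficients.

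**Theorem 3.** *(a) Given an integer matrix $M$, an integer vector $b$ and an integer $U_0\ge1$, one can construct in polynomial time a ladder whose TREA flows correspond to the points of $\{z: Mz=b,\ 0\le z\le U_0\}$ as in Theorem 2(a).*

*(b) Deciding whether a ladder has a TREA flow is P-complete under logspace reductions.*

*(c) For every $k\ge1$ there is a ladder with $11$ rungs, $O(k)$ arcs and capacities $O(k^2)$ whose only TREA flow sends exactly $2^{-k}$ units along some path.*

*Proof.* (a) Choose $U$ at least $U_0$, at least every $|b_r|$, and large enough for all intermediate values. Impose $z_j\le U_0$ by an equation $z_j+z_j'=U_0$. For each row $r$, compute the contribution $\sigma^+$ of its positive coefficients and the absolute contribution $\sigma^-$ of its negative ones. With a new variable $e$, the equations $\sigma^-+e=U$ and $\sigma^++e=U+b_r$ express the row. Now apply Theorem 2.

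(b) Membership in P is Theorem 1. We reduce from the circuit value problem [12], with NOT gates and with AND gates on two distinct wires. Put $U=1$. Every wire has variables $z$ and $\bar z$ with $z+\bar z=1$. The inputs are fixed to their values and the output to one. A NOT gate with input $z$ and output $f$ gives $z+f=1$. An AND gate with inputs $z,z'$ and output $f$ gives

$$f+\bar z+e=1,\qquad f+\bar z'+e'=1,\qquad z+z'+\bar f+e''=2$$

with new variables $e,e',e''$. By induction over the gates, every wire variable must equal the truth value of its wire. So the system is solvable if and only if the circuit evaluates to true. If each variable is given a register of its own, all numbers in the construction are polynomially bounded and obtained by counting. The ladder can then be written down in logarithmic space.

(c) Put $U=1$ and $f_0=0$. For $h=1,\dots,k$ add the equations

$$z_h+z_h'+f_{h-1}=1,\qquad z_h+f_h=1,\qquad z_h'+f_h=1.$$

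This system has width three and size $O(k)$. Its only solution has $z_h=z_h'=2^{-h}$. ∎

Finally, we turn to integral flows.

**Theorem 4.** *Deciding whether a network has an integral TREA flow is NP-complete. This holds in each of the following cases, even for instances that have a fractional TREA flow.*

*(a) Ladders with unit capacities and polynomially bounded transit times. Here it is also NP-complete to decide whether some run of the greedy algorithm returns an earliest arrival flow.*

*(b) Ladders with $29$ nodes that consist of a series-parallel graph and twelve additional arcs, with capacities encoded in binary.*

*Proof.* By Lemmas 1 and 2, an integral chain is a certificate of polynomial size. It can be verified using Line 1 of Algorithm 1. So the problem is in NP.

(a) We reduce from one-in-three satisfiability without negated literals [9]. Put $U=1$, and turn each clause into the equation that its three variables sum to one. Setting all variables to $1/3$ gives a fractional solution. The integral solutions are the valid truth assignments.

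The ladder from Theorem 2 has polynomially bounded capacities. Replace each arc $a$ by $u_a$ parallel arcs of capacity one. This leaves $g$ unchanged, and fractional and integral TREA flows carry over in both directions. The greedy algorithm always returns an integral temporally repeated flow. By Lemma 3, some run of it therefore succeeds if and only if an integral TREA flow exists.

(b) We reduce from Subset Sum [9], with positive integers $\alpha_1,\dots,\alpha_k$ and a target $0\le\beta\le U:=\sum_j\alpha_j$. Compute $\sum_j\alpha_jz_j$ with (3) and (4) as described above. Directly before treating term $j$, insert the equation $z_j+z_j'=1$. The last equation sets the running total to $\beta$. The integral solutions correspond to the subsets with sum $\beta$, and $z_j=\beta/U$ for all $j$ gives a fractional solution.

It remains to bound the width. When a multiple of $z_j$ is added to the total, the live variables are this multiple, one auxiliary variable, and either the old or the new total. During a doubling they are among the total, the current multiple, its copy and one auxiliary variable. The exception is the last equation of the doubling, where the new multiple replaces the old one and its copy. At $z_j+z_j'=1$ three variables are live.

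So four registers suffice, and the construction of Theorem 2 gives a ladder with $14$ rungs and $29$ nodes. Deleting its twelve inner rungs leaves a series-parallel graph. ∎

## 5 Conclusion

The polynomial bound of Ruzika, Sperber and Steiner extends to every network in which a TREA flow exists, provided that fractional flows are accepted. Their greedy method and its integrality do not extend in this way. On ladders the problem already encodes every bounded linear or integer program, and twelve arcs added to a series-parallel graph make its integral version NP-complete.

The hardness is caused by temporal repetition. The ladders of Section 4 have $q\le m$, so they have none of the exponentially many breakpoints that make general earliest arrival flows difficult. The constructions also rely on paths of equal length, and Lemma 3 shows that this is necessary. We do not know the smallest number of additional arcs for which the integral problem is NP-complete.

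## Bibliography

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[2] M. Anapolska, E. Ahrens, C. Büsing, F. Engelhardt, T. Gersing, C. Mathwieser, S. Schmitz, and S. Wrede. Minimum-peak-cost flows over time. arXiv:2507.09688, 2025.

[3] W. W. Bein, P. Brucker, and A. Tamir. Minimum cost flow algorithms for series-parallel networks. *Discrete Applied Mathematics*, 10:117–124, 1985.

[4] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17(3):806–821, 2006.

[5] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15(1), 2019. arXiv:1311.5935.

[6] S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5(4):691–703, 1976.

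[7] L. R. Ford, Jr. and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6(3):419–433, 1958.

[8] D. Gale. Transient flows in networks. *Michigan Mathematical Journal*, 6(1):59–63, 1959.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[10] J. Hartline and A. Sharp. Incremental flow. *Networks*, 50(1):77–85, 2007.

[11] A. Itai. Two-commodity flow. *Journal of the ACM*, 25(4):596–611, 1978.

[12] R. E. Ladner. The circuit value problem is log space complete for P. *SIGACT News*, 7(1):18–20, 1975.

[13] E. Minieka. Maximal, lexicographic, and dynamic network flows. *Operations Research*, 21(2):517–527, 1973.

[14] S. Ruzika, H. Sperber, and M. Steiner. Earliest arrival flows on series-parallel graphs. Report in Wirtschaftsmathematik 122, University of Kaiserslautern, 2009.

[15] M. Skutella. An introduction to transshipments over time. arXiv:2312.04991, 2023.

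[16] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34(2):250–256, 1986.

[17] W. L. Wilkinson. An algorithm for universal maximal dynamic flows in a network. *Operations Research*, 19:1602–1612, 1971.

[18] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
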